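# THE FREDHOLM ALTERNATIVE FOR EQUILIBRIUM CONSTRAINTS: A LOWER BOUND AND A LIPSCHITZIAN COUNTEREXAMPLE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coderivative optimality conditions for optimization and equilibrium problems (MPECs and EPECs) constrained by generalized equations $0\in q(x)+Q(x)$ that act from a Hilbert space into itself. If the adjoint inclusion obeys the Fredholm alternative, these conditions hold at every feasible point, whatever the cost. We show that this is the case for Mordukhovich's theorem on EPECs with amenable potentials in finite dimensions. For metrically regular systems with Lipschitzian $q$ and strongly monotone $Q$, we prove that the conditions can reject a feasible point only if the Kolmogorov $N$-widths of the range of $q$ decay at most exponentially.

The main result gives, for each $s>0$, a strictly Lipschitzian mapping $q$ on $\ell^2$ with relatively compact range and widths $O(N^{-s})$ for which the alternative fails, although $I+q$ is globally metrically regular. For smooth convex costs depending on a certain infinite-dimensional component, the necessary conditions are then sufficient for global optimality. The construction also makes Fredholm operators of any negative index locally metrically regular by compact Lipschitzian perturbations. Rates between polynomial and exponential remain undecided.

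**Key words.** equilibrium constraints—variational analysis—coderivatives—necessary optimality conditions—Fredholm alternative—metric regularity—Kolmogorov widths

*Mathematics Subject Classification:* 49J52, 49J53, 49K27, 47A53, 90C29

## 1 Introduction

This paper asks how much information is carried by necessary optimality conditions for problems with constraints

$$0\in q(x)+Q(x), \tag{1.1}$$

where the base $q\colon H\to H$ and the field $Q\colon H\rightrightarrows H$ act in one Hilbert space. We call such systems *square*. The variable $x$ collects both parameters and decisions. Square systems arise whenever the field is the subdifferential of a potential with respect to all the variables.

Given a feasible point $\bar x$, define the *adjoint mapping* by

$$\mathcal A(\bar x)(u):=D_N^*q(\bar x)(u)+D_N^*Q(\bar x,-q(\bar x))(u),\qquad u\in H. \tag{1.2}$$

For a cost mapping $f$ and an ordering set $\Theta$, the conditions of Mordukhovich [6, Theorems 3.4 and 5.5] take the form

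$$0\in\partial\langle z^*,f\rangle(\bar x)+\mathcal A(\bar x)(u),\qquad z^*\in N(0;\Theta),\qquad (z^*,u)\ne0. \tag{1.3}$$

We assume throughout that $N(0;\Theta)\neq\{0\}$, since otherwise the cost does not enter (1.3). The multiplier $z^*$ is nonzero under the *Fredholm qualification condition*

$$0\in\mathcal A(\bar x)(u)\ \Longrightarrow\ u=0, \tag{1.4}$$

named in [6] by analogy with integral equations.

Suppose that the analogy were complete, so that (1.4) implied $\operatorname{rge}\mathcal A(\bar x)=H$. Then (1.3) would hold at every feasible point: with $z^*=0$ when (1.4) fails, and with any prescribed $z^*$ otherwise. The theorems could be improved by deleting the optimality assumption, and so they would reject no point. We obtain three results on how far this improvement goes.

1. For the finite-dimensional EPECs with amenable potentials of [6, Theorem 3.6], both optimality and the second-order qualification condition can be deleted (Theorem 3.1).

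2. Let $q$ be Lipschitzian, $Q$ strongly monotone, and $q+Q$ metrically regular. Then optimality can still be deleted unless the Kolmogorov widths of the range of $q$ obey an exponential lower bound (Theorem 4.2).

3. No polynomial decay of the widths suffices, even for $Q=I$, the gradient of $\frac12\|\cdot\|^2$. We construct compact strictly Lipschitzian bases for which $I+q$ is globally metrically regular and (1.4) holds everywhere, yet the alternative fails (Theorem 6.1). For a class of convex costs, (1.3) then characterizes global solutions and thus cannot be sharpened (Corollary 6.2).

Earlier results point toward the validity of the alternative. For smooth compact perturbations of the identity it follows from the Riesz–Schauder theory, and the index of smooth Fredholm mappings governs the size of their level sets (Smale [9]). Nonsmooth Fredholm classes are treated in [7, Subsection 3.1.3], with compactness imposed uniformly on difference quotients rather than on values. In finite dimensions, Fusek [2] proved that metrically regular, directionally differentiable Lipschitzian square systems have isolated solutions. Our example shows that this fails for compact perturbations of the identity. Gfrerer and Outrata [3] studied linear subspaces contained in graphs of coderivatives, and Theorem 3.1 uses their idea. A different weakness of limiting normals, caused by weak limits in Lebesgue spaces, was found by Mehlitz and Wachsmuth [5].

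In the terminology of Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [1], our mapping $I+q$ is a Lipschitz quotient. Its essential feature is that it comes from an open mapping which *raises dimension*. Continuous open mappings of this kind are classical in topology (Wilson [10]), whereas Lipschitzian ones cannot exist in finite dimensions. We know of no earlier example among compact Lipschitzian perturbations of Fredholm operators.

Section 2 collects the tools, and Section 3 treats finite dimensions. Section 4 proves the lower bound. Section 5 contains the construction, which is applied to optimality conditions in Section 6.

Hilbert spaces are real and are identified with their duals. We write $B$ for the closed unit ball, $\rightharpoonup$ for weak convergence, and $|\cdot|$ for the Euclidean norm.

## 2 Tools of Variational Analysis

We follow [7]. Let $\Omega$ be a closed subset of a Hilbert space. The cone $\widehat N(x;\Omega)$ of *Fréchet normals* at $x\in\Omega$ consists of those $x^*$ for which
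$$\langle x^*,x'-x\rangle\le o(\|x'-x\|),\qquad x'\in\Omega .$$
The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak limits of sequences $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$. The *normal coderivative* of a mapping $F$ is
$$D_N^*F(\bar x,\bar y)(u):=\{x^*\mid (x^*,-u)\in N((\bar x,\bar y);\operatorname{gph}F)\}.$$
We denote by $\partial\varphi$ the limiting subdifferential, which is nonempty for locally Lipschitzian $\varphi$. The second-order subdifferential is $\partial^2\psi:=D_N^*(\partial\psi)$.

A locally Lipschitzian mapping $q$ is *strictly Lipschitzian* at $\bar x$ if, for every $v$ and all $x_k\to\bar x$ and $t_k\downarrow0$, the quotients $[q(x_k+t_kv)-q(x_k)]/t_k$ have a norm convergent subsequence. In this case $D_N^*q(\bar x)(u)=\partial\langle u,q\rangle(\bar x)$ by [7, Theorem 3.28], so (1.2) agrees with the scalarized expressions in [6].

A mapping $F$ is *metrically regular* around $(\bar x,\bar y)\in\operatorname{gph}F$ if there is $\kappa\ge1$ with

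$$\operatorname{dist}(x;F^{-1}(y))\le\kappa\operatorname{dist}(y;F(x)) \tag{2.1}$$

for all $(x,y)$ near $(\bar x,\bar y)$; see [4]. It is *globally* metrically regular if (2.1) holds for all $x$ and $y$. The *Kolmogorov $N$-width* of $S\subset H$ is
$$d_N(S):=\inf_{\dim E\le N}\ \sup_{x\in S}\operatorname{dist}(x;E),$$
where $E$ runs over linear subspaces.

We use two standard principles.

*Ekeland's principle* [7, Theorem 2.26]. Let $\varphi$ be continuous and bounded below on a closed set $S$, let $x_0\in S$, and let $c>0$. Then some $x\in S$ satisfies $c\|x-x_0\|\le\varphi(x_0)-\varphi(x)$ and minimizes $\varphi+c\|\cdot-x\|$ on $S$.

*Fuzzy sum rule* [7, Theorem 2.33]. Let a convex Lipschitzian function $\Psi$ attain a local minimum over a closed set $S$ at $\bar z$, and let $\varepsilon>0$. Then there are points $z_1$ and $z_2\in S$ within $\varepsilon$ of $\bar z$ such that
$$0\in\partial\Psi(z_1)+\widehat N(z_2;S)+\varepsilon B.$$

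## 3 EPECs with Amenable Potentials in Finite Dimensions

Theorem 3.6 of [6] concerns (1.1) with $H=\mathbb R^n$ and $Q=\partial(\psi\circ g)$, where the potential is strongly amenable. As the proof given there shows, the subdifferential is taken in all the variables. By the first-order chain rule [8, Theorem 10.6], every feasible point $\bar x$ at which the potential is amenable admits a vector $\bar v$ with

$$\bar v\in\partial\psi(\bar w),\qquad \nabla g(\bar x)^*\bar v=-q(\bar x),\qquad\text{where }\bar w:=g(\bar x). \tag{3.1}$$

This alone yields the conclusion of that theorem.

**Theorem 3.1 (multipliers without optimality).** *Let $q\colon\mathbb R^n\to\mathbb R^n$ and $f\colon\mathbb R^n\to Z$ be locally Lipschitzian, where $Z$ is a Banach space. Let $g\colon\mathbb R^n\to\mathbb R^l$ be $C^2$, let $\psi$ be proper, l.s.c., and convex, and let (3.1) hold. Then for each $z_0^*\in Z^*\setminus\{0\}$ there are $z^*\in\mathbb R_+z_0^*$ and $u\in\mathbb R^n$, not both zero, such that*

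$$0\in\partial\langle z^*,f\rangle(\bar x)+\partial\langle u,q\rangle(\bar x)+\nabla^2\langle\bar v,g\rangle(\bar x)u+\nabla g(\bar x)^*\partial^2\psi(\bar w,\bar v)(\nabla g(\bar x)u). \tag{3.2}$$

**Proof.** By Rademacher's theorem there is a limit $A$ of Jacobians of $q$ at points tending to $\bar x$. Then $A^*u\in\partial\langle u,q\rangle(\bar x)$ for all $u$.

The proximal mapping $J:=(I+\partial\psi)^{-1}$ is a Lipschitzian gradient mapping, so its Jacobians are symmetric. Take differentiability points $z_k\to\bar w+\bar v$ such that $P_k:=\nabla J(z_k)\to P$. The tangent cone to $\operatorname{gph}\partial\psi$ at $(Jz_k,z_k-Jz_k)$ is the subspace $\{(P_ke',(I-P_k)e')\mid e'\in\mathbb R^l\}$. By symmetry, it is orthogonal to each vector $((I-P_k)e,-P_ke)$. Passing to the limit gives
$$(I-P)e\in\partial^2\psi(\bar w,\bar v)(Pe),\qquad e\in\mathbb R^l.$$

Choose $a\in\partial\langle z_0^*,f\rangle(\bar x)$. Put $G:=\nabla g(\bar x)$ and $V:=\operatorname{rge}G+\operatorname{rge}P$, and consider the linear system
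$$\lambda a+\big(A^*+\nabla^2\langle\bar v,g\rangle(\bar x)\big)u+G^*(I-P)e=0,\qquad Gu-Pe=0$$
in $(\lambda,u,e)\in\mathbb R^{1+n+l}$. Its left-hand sides lie in $\mathbb R^n\times V$, so the solution space has dimension at least $1+\dim V^\perp$.

The solutions with $(\lambda,u)=0$ are exactly those with $e\in\ker P\cap\ker G^*=V^\perp$. Hence there is a solution with $(\lambda,u)\ne0$. Changing its sign if necessary, we have $\lambda\ge0$, and (3.2) holds with $z^*:=\lambda z_0^*$. $\triangle$

Taking $z_0^*\in N(0;\Theta)\setminus\{0\}$, we see that the conclusion of [6, Theorem 3.6] does not distinguish optimal points from other feasible points.

## 4 Lower Bound via Kolmogorov Widths

In this section we estimate how far from finite dimensions a square system must be for (1.3) to reject a point. Throughout, $q\colon H\to H$ is Lipschitzian with modulus $L$, the graph of $Q$ is closed, and $F:=q+Q$ satisfies (2.1) around $(\bar x,0)\in\operatorname{gph}F$. The first lemma is a uniform version of the exact penalization argument in [6, Section 5].

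**Lemma 4.1 (uniform descent along solution sets).** *Let $\|a\|=1$ and $-a\notin\operatorname{rge}\mathcal A(\bar x)$. Then there is $c\in(0,1]$ with the following property: if $y\in F(x)$, $\|x-\bar x\|\le c$, and $\|y\|\le c$, then $x$ is not a local minimizer of $\langle a,\cdot\rangle+c\|\cdot-x\|$ on $F^{-1}(y)$.*

**Proof.** Otherwise there are $(x_k,y_k)\to(\bar x,0)$ in $\operatorname{gph}F$ such that $x_k$ locally minimizes $\varphi_k:=\langle a,\cdot\rangle+k^{-1}\|\cdot-x_k\|$ on $F^{-1}(y_k)$. Since $\varphi_k$ has modulus at most $2$, the point $x_k$ is an unconstrained local minimizer of $\varphi_k+2\operatorname{dist}(\cdot\,;F^{-1}(y_k))$.

It follows from (2.1) that, for large $k$, the convex function
$$\Psi_k(x,p,x',v):=\varphi_k(x)+2\kappa\|v+p-y_k\|+2\kappa L\|x-x'\|$$
attains a local minimum over $\operatorname{gph}Q\times\operatorname{gph}q$ at $(x_k,y_k-q(x_k),x_k,q(x_k))$. Every subgradient of $\Psi_k$ has the form
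$$(a+e+w,\ u,\ -w,\ u),\qquad \|e\|\le1/k,\quad \|u\|\le2\kappa,\quad\|w\|\le2\kappa L.$$

The fuzzy sum rule therefore gives bounded sequences $u_k,w_k$ and Fréchet normals
$$(-a-w_k,-u_k)+o(1)\ \text{ to }\operatorname{gph}Q,\qquad (w_k,-u_k)+o(1)\ \text{ to }\operatorname{gph}q.$$
They are taken at points converging to $(\bar x,-q(\bar x))$ and $(\bar x,q(\bar x))$, respectively, and the errors tend to zero in norm. Along a subsequence, $(u_k,w_k)\rightharpoonup(u,w)$. Thus $-a=w+(-a-w)\in\mathcal A(\bar x)(u)$, a contradiction. $\triangle$

We now assume that, for some $m>0$,

$$\|x-x'\|\le m\|p-p'\|\quad\text{whenever }p\in Q(x),\ p'\in Q(x'). \tag{4.1}$$

This covers strongly monotone fields and invertible linear ones.

**Theorem 4.2 (exponential lower bound).** *Under the standing assumptions of this section and (4.1), suppose that $\operatorname{rge}\mathcal A(\bar x)\ne H$. Then there is $\gamma>0$ such that*

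$$d_N\big(q(\bar x+rB)\big)\ge\gamma^{N+1}r\quad\text{for all }N\ge0\text{ and all small }r>0. \tag{4.2}$$

*Consequently, if $\liminf_N d_N(q(U))^{1/N}=0$ for some neighborhood $U$ of $\bar x$, then (1.3) is solvable for every locally Lipschitzian $f$ and every nonzero $z^*\in N(0;\Theta)$.*

**Proof.** The range of $\mathcal A(\bar x)$ is a cone containing the origin, so we can choose $a$ and $c$ as in Lemma 4.1. Fix a small $r\le c$ and put $\delta:=cr/4$ and $\sigma:=\delta/(2\kappa)$. We first claim that the overdetermined system

$$y\in F(x),\qquad\langle a,x-\bar x\rangle=t,\qquad\|x-\bar x\|\le r \tag{4.3}$$

is solvable whenever $\|y\|\le\sigma$ and $-2\delta\le t\le-\delta$.

By (2.1) there is $x_0\in F^{-1}(y)$ with $\|x_0-\bar x\|\le\delta$. It belongs to the closed set
$$S:=\{x\in F^{-1}(y)\mid\langle a,x-\bar x\rangle\ge t\}.$$
Ekeland's principle gives $x\in S$ that minimizes $\langle a,\cdot\rangle+c\|\cdot-x\|$ on $S$ and satisfies $c\|x-x_0\|\le3\delta$. Hence $\|x-\bar x\|\le r$. The strict inequality $\langle a,x-\bar x\rangle>t$ would contradict Lemma 4.1, which proves the claim.

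Now let $E$ be a subspace of dimension $n\le N$, and let $d>0$ satisfy $\operatorname{dist}(q(x);E)\le d$ on $\bar x+rB$. Put
$$R:=(1+L)r,\qquad M:=1+m+Lm,\qquad\gamma:=\frac{\sigma}{8MR}=\frac{c}{64\kappa M(1+L)}<1.$$
We must show that $d\ge\gamma^{N+1}r$, and we may suppose $d\le R$.

Let $\mathcal B$ be the ball in $\mathbb R\times E$ of radius $\sigma$ centered at $(-3\delta/2,0)$. For each $(t,y)\in\mathcal B$, select a solution $x$ of (4.3) and put $p:=y-q(x)\in Q(x)$. Then $\operatorname{dist}(p;E)\le d$ and $\|p+q(\bar x)\|\le R$. By (4.1), any two such selections satisfy
$$\|(t,y)-(t',y')\|\le M\|p-p'\|.$$

A maximal $4Md$-separated subset of $\mathcal B$ has at least $(\sigma/(4Md))^{n+1}$ points. The orthogonal projections onto $E$ of the corresponding vectors $p$ are $2d$-separated and lie in a ball of radius $R$. Comparing volumes gives
$$\Big(\frac{\sigma}{4Md}\Big)^{n+1}\le\Big(1+\frac Rd\Big)^n\le\Big(\frac{2R}d\Big)^n.$$
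Thus $d\ge\gamma^n\sigma/(4M)\ge\gamma^{N+1}r$, which is (4.2). The last assertion follows since $\partial\langle z^*,f\rangle(\bar x)\ne\emptyset$. $\triangle$

**Remark 4.3 (the role of metric regularity).** Condition (1.4) cannot replace (2.1) in this theorem. In $\ell^2$, let $Q=I$ and let $q_i(x)$ be $-2$ times the truncation of $x_{i+1}$ to $[-e^{-i^2},e^{-i^2}]$. The widths decay superexponentially. Each truncation is inactive near the origin, so $\mathcal A(0)(u)\subset\{u-2Su\}$, where $S$ is the forward shift. Hence (1.4) holds, while $\operatorname{rge}\mathcal A(0)$ is orthogonal to $(2^{-i})$.

By Theorem 4.2 this system is not metrically regular. Since metric regularity is what normal compactness and the qualification condition are used to secure in the proof of [6, Corollary 5.6], the substantial question is whether the alternative can fail for a regular system.

## 5 Compact Lipschitzian Perturbations That Raise Dimension

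We imitate the backward shift, which is onto and has a kernel, by letting each equation be corrected by a bounded oscillating function of later variables. Openness is in danger when a correction reaches the end of its range. We restore it by moving the corrected variable along a level set of its own oscillation, which leaves the preceding equation unchanged.

This requires a periodic function with connected level sets. We use one that interpolates between the edges of the cubic lattice and those of its dual, the familiar pair of interlocking networks in $\mathbb R^3$. Put $\tau(s):=\operatorname{dist}(s;2\mathbb Z)$ and define, for $\xi\in\mathbb R^3$,

$$h(\xi):=\operatorname{median}\{\tau(\xi_1),\tau(\xi_2),\tau(\xi_3)\},\qquad \chi(\xi):=\min_{i\ne j}|\tau(\xi_i)-\tau(\xi_j)|,$$

$$\ell(\xi):=\sum_{i=1}^3|\xi_i-h(\xi)|+2\chi(\xi).$$

These functions are Lipschitzian, and $h$ is $2\mathbb Z^3$-periodic with values in $[0,1]$. Since $\chi\le1/2$, we have

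$$|\xi|-3\le\ell(\xi)\le\sqrt3\,|\xi|+4. \tag{5.1}$$

**Lemma 5.1 (motion across and along level sets).** *Let $\xi\in\mathbb R^3$.*

(i) *For each $c'\in[0,1]$ there is $\xi'$ with $h(\xi')=c'$ and $|\xi'-\xi|\le\sqrt3\,|c'-h(\xi)|$.*

(ii) *If $\ell(\xi)>0$, there is a unit vector $e$ such that $h(\xi+se)=h(\xi)$ and $\ell(\xi+se)\le\ell(\xi)-s$ for all small $s>0$.*

**Proof.** Put $c:=h(\xi)$. Each $\xi_i$ lies in a unit interval that $\tau$ maps isometrically onto $[0,1]$. For (i), move $\xi_i$ within this interval so that $\tau(\xi_i)$ becomes the truncation of $\tau(\xi_i)+c'-c$ to $[0,1]$. The median commutes with nondecreasing functions, so it becomes $c'$.

For (ii), suppose first that $\chi(\xi)>0$. Choose $i$ with $|\tau(\xi_i)-c|=\chi(\xi)$, and move $\xi_i$ at unit speed so that $\tau(\xi_i)$ approaches $c$. The median is unchanged, $2\chi$ decreases by $2s$, and the sum in $\ell$ increases by at most $s$.

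If $\chi(\xi)=0$, at least two of the values $\tau(\xi_j)$ equal $c$. If exactly two do, let $i$ be the remaining index; then $\xi_i\ne c$ because $\tau(c)=c$. If all three do, use $\ell(\xi)>0$ to choose $i$ with $\xi_i\ne c$. In both cases, moving $\xi_i$ toward $c$ preserves $h=c$ and $\chi=0$ and decreases $\ell$ by $s$. $\triangle$

The next lemma provides the building block. It matters that the first component of $\Phi$ does not depend on $\theta$, and that the estimate holds up to the boundaries of both the cube and the interval.

**Lemma 5.2 (regular mapping with bounded correction).** *There are $K\ge1$ and a Lipschitzian mapping $\phi\colon\mathbb R^3\times[0,1]^3\to\mathbb R^3$, semialgebraic on bounded boxes, such that $\phi(\xi,\theta)-\xi$ is bounded and the mapping*
$$\Phi(\xi,\theta):=(h(\xi),\phi(\xi,\theta))$$
*has the following property. For every $(\xi,\theta)$ and every $(c',\zeta')\in[0,1]\times\mathbb R^3$ there is $(\xi',\theta')\in\mathbb R^3\times[0,1]^3$ with*

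$$\Phi(\xi',\theta')=(c',\zeta'),\qquad|(\xi',\theta')-(\xi,\theta)|\le K\,|(c',\zeta')-\Phi(\xi,\theta)|. \tag{5.2}$$

**Proof.** *Step 1: a variable radius.* Put $\eta:=1/500$. For $\xi\in\mathbb R^3$ and a unit vector $\omega$, define
$$W(\xi,\omega):=\max_{p\in2\mathbb Z^3}\big[\langle\omega,p-\xi\rangle-\eta\,\ell(\xi-p)^2\big].$$
The maximum exists by (5.1). A lattice point within $\sqrt3$ of $\xi+8\omega$ has $\langle\omega,p-\xi\rangle>6$ and $\ell(\xi-p)<22$. Hence $W>5$.

Every maximizer $p$ therefore satisfies $|p-\xi|>5$ and $|p-\xi|\ge\eta(|p-\xi|-3)^2$, which gives
$$\ell(\xi-p)\ge2,\qquad|p-\xi|\le600.$$
Thus $5<W\le600$. Using a maximizer at one point as a competitor at nearby points, we see that $W$ is Lipschitzian. Denote its modulus by $\lambda>0$.

Apply Lemma 5.1(ii) at $\xi-p$ for a maximizer $p$. Since $h$ is periodic and $\ell^2-(\ell-s)^2\ge3s$ for $\ell\ge2$ and $0<s\le1$, we obtain a unit vector $e$ such that

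$$h(\xi+se)=h(\xi),\qquad W(\xi+se,\omega)\ge W(\xi,\omega)-s\langle\omega,e\rangle+3\eta s \tag{5.3}$$

for all small $s>0$.

*Step 2: definition of $\phi$.* Put $R:=2\lambda/\eta$, $\rho:=R+W$, and $\omega(b):=b/|b|$. Let $\beta$ be the radial homeomorphism of $[0,1]^3$, taken about its center, onto the unit ball. It is bi-Lipschitz and semialgebraic. Define
$$\phi(\xi,\theta):=\xi+\rho(\xi,\omega(b))\,b,\qquad b:=\beta(\theta),$$
where the last term is zero if $b=0$. The elementary inequality

$$|b|\,|\omega(b)-\omega(b')|\le2|b-b'| \tag{5.4}$$

shows that $\phi$ is Lipschitzian. The boundedness and semialgebraicity assertions follow from Step 1.

Introduce the residual
$$v(\xi,\zeta):=\max\{0,\ |\zeta-\xi|-\rho(\xi,\omega(\zeta-\xi))\},\qquad v(\xi,\xi):=0.$$
It vanishes when $|\zeta-\xi|\le R$, so it is Lipschitzian on $\mathbb R^6$ by (5.4). The equation $\phi(\xi,\theta)=\zeta$ is solvable in $\theta$ exactly when $v(\xi,\zeta)=0$. Its unique solution is

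$$\theta(\xi,\zeta)=\beta^{-1}\Big(\frac{\zeta-\xi}{\rho(\xi,\omega(\zeta-\xi))}\Big), \tag{5.5}$$

which is Lipschitzian on $\{v=0\}$, again by (5.4).

*Step 3: descent of the residual.* Let $v(\xi,\zeta)>0$, put $\omega:=\omega(\zeta-\xi)$, and take $e$ from (5.3). Since $|\zeta-\xi|>R$, we have
$$|\zeta-\xi-se|=|\zeta-\xi|-s\langle\omega,e\rangle+o(s),\qquad|\omega(\zeta-\xi-se)-\omega|\le2s/R.$$
The terms $s\langle\omega,e\rangle$ here and in (5.3) cancel in the residual. As $2\lambda/R=\eta$, it follows that

$$h(\xi+se)=h(\xi),\qquad v(\xi+se,\zeta)\le v(\xi,\zeta)-2\eta s+o(s). \tag{5.6}$$

*Step 4: proof of (5.2).* Put $\zeta:=\phi(\xi,\theta)$ and $\Delta:=|(c',\zeta')-\Phi(\xi,\theta)|$. Lemma 5.1(i) gives $\tilde\xi\in h^{-1}(c')$ with $|\tilde\xi-\xi|\le\sqrt3\Delta$. Since $v(\xi,\zeta)=0$, we have $v(\tilde\xi,\zeta')\le K_1\Delta$ for an absolute constant $K_1$.

Let $\xi'$ minimize the coercive function $v(\cdot,\zeta')+\eta|\cdot-\tilde\xi|$ over the closed set $h^{-1}(c')$. By (5.6), necessarily $v(\xi',\zeta')=0$. Comparison with $\tilde\xi$ gives $\eta|\xi'-\tilde\xi|\le K_1\Delta$. Taking $\theta':=\theta(\xi',\zeta')$ and using the Lipschitz continuity of (5.5), we arrive at (5.2). $\triangle$

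We now connect rescaled copies of $\Phi$. Call the integers $n\ge0$ *nodes*. The *children* of $n$ are $4n+1$, $4n+2$, and $4n+3$. The multiples of $4$, including $0$, form the set $\mathcal R$ of *roots*, and every other node has exactly one parent.

The *level* $k(n)$ is the number of digits of $n$ in base $4$, with $k(0):=0$. Children lie one level below their parent in the tree, that is, at level $k(n)+1$. There are $4^k$ nodes of level at most $k$.

Fix $s>0$ and put $\Lambda:=\max\{2K,\,4,\,2\cdot4^s\}$ and $\varepsilon_n:=\Lambda^{-k(n)}$. Consider
$$T:=\ell^2(\mathcal R),\qquad Y:=\ell^2(\{0,1,\dots\};\mathbb R^3),\qquad H:=T\oplus Y,\qquad C:=\prod_{n\in\mathcal R}[0,\varepsilon_n]\subset T.$$
Let $\|x\|_k$ be the norm of the part of $x\in H$ supported on level $k$. Each level is finite-dimensional, and hence

$$\{x\in H\mid\|x\|_k\le b_k\text{ for all }k\}\ \text{ is compact whenever }(b_k)\in\ell^2. \tag{5.7}$$

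In particular, $C$ is a compact convex set. For $z\in Y$ put $c_n(z):=h(z_n/\varepsilon_n)$, and define

$$\pi(z):=\big(\varepsilon_nc_n(z)\big)_{n\in\mathcal R}\in C,\qquad G(z)_n:=\varepsilon_n\,\phi\Big(\frac{z_n}{\varepsilon_n},\big(c_{4n+j}(z)\big)_{j=1}^3\Big),$$

$$q(t,z):=\big(-\pi(z),\ G(z)-z\big),\qquad (t,z)\in H. \tag{5.8}$$

**Theorem 5.3 (a regular mapping of $Y$ onto $C\times Y$).**

(i) *The mapping $q\colon H\to H$ is globally Lipschitzian, and it is strictly Lipschitzian and directionally differentiable at every point. Its range is relatively compact, and $d_N(q(H))=O(N^{-s})$.*

(ii) *For every $z\in Y$ and $(t',w')\in C\times Y$ there is $z'\in Y$ with $\pi(z')=t'$ and $G(z')=w'$ such that, writing $e:=(t'-\pi(z),w'-G(z))$,*

$$\|z'-z\|_k\le K\sum_{j\le k}2^{j-k}\|e\|_j\quad\text{for all }k. \tag{5.9}$$

*In particular, $\|z'-z\|\le2K\|e\|$.*

**Proof.** (i) By Lemma 5.2 there are constants $L_1,L_2$ such that
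$$\|q(x)\|_k\le L_1(2/\Lambda)^k,\qquad\|q(x')-q(x)\|_k\le L_2\big(\|x'-x\|_k+\|x'-x\|_{k+1}\big).$$
The first estimate and (5.7) give relative compactness. The levels up to $k$ span a space of dimension at most $4^{k+1}$, so
$$d_N(q(H))\le2L_1(2/\Lambda)^{k+1}\le2L_14^{-s(k+1)}\quad\text{for }N\ge4^{k+1}.$$
This proves the width estimate.

The second estimate gives Lipschitz continuity. It also places all difference quotients in a fixed direction in one set of the form (5.7), so $q$ is strictly Lipschitzian. Along a line segment, each coordinate of $q$ is Lipschitzian and semialgebraic, and therefore has one-sided derivatives. Compactness turns this coordinatewise convergence of the quotients into norm convergence.

(ii) We define $c_n'\in[0,1]$ and $z_n'$ by induction on $n$. For roots, put $c_n':=t_n'/\varepsilon_n$. Once $c_n'$ is known, apply Lemma 5.2 at the point $(z_n/\varepsilon_n,(c_{4n+j}(z))_j)$ with the target $(c_n',w_n'/\varepsilon_n)$. Denote the resulting point by $(z_n'/\varepsilon_n,(c'_{4n+j})_j)$. This prescribes the values for the children of $n$.

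With $\delta_n:=\varepsilon_n|c_n'-c_n(z)|$, estimate (5.2) becomes
$$|z_n'-z_n|^2+\Lambda^2\sum_{j=1}^3\delta_{4n+j}^2\le K^2\big(\delta_n^2+|w_n'-G(z)_n|^2\big).$$
Let $D_k^2$ be the sum of $\delta_n^2$ over the nonroots of level $k$, so that $D_0=0$. Summing over level $k$ yields
$$\|z'-z\|_k^2+\Lambda^2D_{k+1}^2\le K^2\big(D_k^2+\|e\|_k^2\big).$$
Since $\Lambda\ge2K$, we get $D_{k+1}\le(D_k+\|e\|_k)/2$. By induction,
$$D_k+\|e\|_k\le\sum_{j\le k}2^{j-k}\|e\|_j,$$
and (5.9) follows. Young's inequality gives $\|z'-z\|\le2K\|e\|$, so $z'\in Y$. Finally, $c_n(z')=c_n'$ for every $n$ by construction, whence $\pi(z')=t'$ and $G(z')=w'$. $\triangle$

Suppose that a compact perturbation of a Fredholm operator is metrically regular around a point and Fréchet differentiable there. Its derivative is then surjective, so the index of the operator is nonnegative. For Lipschitzian perturbations this obstruction disappears.

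**Corollary 5.4 (the index does not obstruct metric regularity).** *Let $A$ be a bounded linear operator on a separable infinite-dimensional Hilbert space $X$. Then the following are equivalent:*

(a) *There is a Lipschitzian mapping $p\colon X\to X$ with relatively compact range such that $A+p$ is metrically regular around some point of its graph.*

(b) *The range of $A$ has finite codimension.*

**Proof.** Under (a), the image of a bounded set under $A+p$ contains a ball. Thus $B\subset A(MB)+S$ for some $M>0$ and some compact set $S$. Cover $S$ by finitely many balls of radius $1/2$, and let $E$ be the span of their centers. The usual iteration from the open mapping theorem gives $X=\operatorname{rge}A+E$.

Under (b), the range of $A$ is closed. Identify it with $Y$, and identify its orthogonal complement with $\mathbb R^m$. Let $\pi_m$ consist of the first $m$ coordinates of $\pi$, and put
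$$p(x):=\big(\pi_m(Ax),\ G(Ax)-Ax\big).$$
Then $A+p=(\pi_m,G)\circ A$, where $A\colon X\to Y$ is an open linear mapping. By Theorem 5.3(ii), there are points $x$ for which $\pi(Ax)$ is the center of $C$, and $A+p$ is metrically regular around each of them. $\triangle$

## 6 Failure of the Fredholm Alternative and Exact Optimality Conditions

We return to (1.1) with $Q=I$ and the base (5.8). Thus
$$F(t,z):=(I+q)(t,z)=(t-\pi(z),G(z)),\qquad\mathcal A(x)(u)=u+D_N^*q(x)(u).$$
Denote by $P$ the orthogonal projection of $H$ onto $T$. Normal cones to $C$ are taken in $T$.

Metric regularity alone does not control the weak limits in the normal coderivative. For that purpose we use the compactness supplied by (5.9).

**Theorem 6.1 (failure of the Fredholm alternative for a regular system).** *Let $s>0$, and let $q$ be the mapping (5.8), which has the properties in Theorem 5.3(i). Then:*

(i) *$F=I+q$ is globally metrically regular.*

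(ii) *$P(F^{-1}(y))=Py+C$ for all $y\in H$. Every nonempty relatively open subset of $F^{-1}(y)$ has infinite Hausdorff dimension.*

(iii) *For all $x=(t,z)\in H$, $x^*\in T$, and $u\in H$,*

$$x^*\in\mathcal A(x)(u)\iff u=x^*\in N(\pi(z);C). \tag{6.1}$$

*In particular, (1.4) holds at every point. Nevertheless, at the feasible points lying over the center of $C$, the adjoint inclusion $x^*\in\mathcal A(x)(u)$ has no solution for any nonzero $x^*$ in the infinite-dimensional subspace $T$.*

**Proof.** Fix $x=(t,z)$, $c\in C$, $w=(w_T,w_Y)\in H$, and $\lambda\in(0,1]$. Theorem 5.3(ii) gives $z_\lambda$ with
$$\pi(z_\lambda)=\pi(z)+\lambda(c-\pi(z)),\qquad G(z_\lambda)=G(z)+\lambda w_Y.$$
Put $t_\lambda:=t+\lambda(w_T+c-\pi(z))$ and $x_\lambda:=(t_\lambda,z_\lambda)$. Then

$$F(x_\lambda)=F(x)+\lambda w,\qquad P\Big(\frac{x_\lambda-x}\lambda\Big)=w_T+c-\pi(z), \tag{6.2}$$

$$\|x_\lambda-x\|\le(2K+1)\lambda\big(\|w\|+\|c-\pi(z)\|\big). \tag{6.3}$$

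Since $\|c-\pi(z)\|_j\le(2/\Lambda)^j$, estimate (5.9), Young's inequality, and (5.7) show that

$$(x_\lambda-x)/\lambda\in\mathcal K_w, \tag{6.4}$$

where the compact set $\mathcal K_w$ is independent of $x$, $c$, and $\lambda$.

Taking $\lambda=1$, $c=\pi(z)$, and $w=y-F(x)$ in (6.2) and (6.3) proves (i).

For (ii), the inclusion $P(F^{-1}(y))\subset Py+C$ is immediate. Start from any $x\in F^{-1}(y)$, take $w=0$ and $\lambda=1$, and let $c$ vary. This gives the opposite inclusion. By (6.3), it also shows that $P$ maps each neighborhood of $x$ in $F^{-1}(y)$ onto a neighborhood of $Px$ in $Py+C$. Such a neighborhood contains cubes of every finite dimension, and $P$ does not increase Hausdorff dimension.

To prove (iii), let $x^*\in T\cap\mathcal A(x)(u)$. By the definition of the coderivative and the Lipschitz continuity of $q$, there are $x_i=(t_i,z_i)\to x$, $u_i\rightharpoonup u$, and $x_i^*\rightharpoonup x^*$ such that
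$$\langle x_i^*,x'-x_i\rangle\le\langle u_i,F(x')-F(x_i)\rangle+o(\|x'-x_i\|)\quad\text{as }x'\to x_i.$$
Fix $c\in C$ and $w\in H$. Substitute $x'=(x_i)_\lambda$, divide by $\lambda$, and let $\lambda\downarrow0$ along a suitable sequence. By (6.2) and (6.4) we obtain $v_i\in\mathcal K_w$ with
$$\langle x_i^*,v_i\rangle\le\langle u_i,w\rangle,\qquad Pv_i=w_T+c-\pi(z_i).$$
A subsequence of $v_i$ converges in norm, so we may pass to the limit. Since $x^*\in T$, this gives
$$\langle x^*,w\rangle+\langle x^*,c-\pi(z)\rangle\le\langle u,w\rangle\qquad\text{for all }w\in H,\ c\in C.$$
The choice $c=\pi(z)$ yields $u=x^*$, and the choice $w=0$ yields $x^*\in N(\pi(z);C)$.

Conversely, let $u=x^*\in N(\pi(z);C)$. The function $\langle u,q(t',z')\rangle=-\langle x^*,\pi(z')\rangle$ attains its minimum at $x$. Hence $0\in D_N^*q(x)(u)$, and so $x^*\in\mathcal A(x)(u)$. This proves (6.1).

Setting $x^*=0$ in (6.1) gives (1.4). At feasible points we have $\pi(z)=t$, and the normal cone to $C$ at its center $(\varepsilon_n/2)_{n\in\mathcal R}$ is $\{0\}$. This justifies the last assertion. $\triangle$

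**Corollary 6.2 (necessary conditions that are sufficient).** *Consider the EPEC with the constraint $0=q(x)+x$ from Theorem 6.1, the ordering cone $\Theta=\mathbb R^m_-$, and the cost $f=(f_1,\dots,f_m)\circ P$, where the functions $f_i\colon T\to\mathbb R$ are convex and $C^1$. A feasible point satisfies (1.3) if and only if it is a global weak Pareto solution. For $m=1$, the points satisfying (1.3) are exactly the global minimizers of the MPEC.*

**Proof.** Here $N(0;\Theta)=\mathbb R^m_+$, and $\partial\langle z^*,f\rangle(\bar x)$ consists of the single vector $\sum_iz_i^*\nabla f_i(P\bar x)\in T$. By (6.1), condition (1.3) holds if and only if
$$-\sum_iz_i^*\nabla f_i(P\bar x)\in N(P\bar x;C)\quad\text{for some }z^*\in\mathbb R^m_+\setminus\{0\}.$$
This says that $P\bar x$ minimizes $\sum_iz_i^*f_i$ over $C$. By convex separation, such a vector $z^*$ exists exactly when $P\bar x$ is weakly Pareto optimal on $C$. It remains to recall that $C=P(F^{-1}(0))$. $\triangle$

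Observe that every Galerkin approximation of this problem, obtained by restricting it to a finite-dimensional subspace and projecting the equation onto that subspace, falls under Theorem 3.1. All its feasible points satisfy (1.3). In the infinite-dimensional problem only the global solutions do.

Theorems 4.2 and 6.1 do not determine the exact borderline. For metrically regular Lipschitzian systems $x+q(x)=0$, the Fredholm alternative holds when the widths of the range of $q$ decay superexponentially, and it can fail at every polynomial rate. The Lipschitz modulus in our example grows with $s$, and we do not decide the intermediate rates.
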